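\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}

\newcommand{\Sset}{\mathbb{S}}
\newcommand{\Rset}{\mathbb{R}}
\newcommand{\GP}{\mathcal{GP}}
\newcommand{\tO}{\widetilde{O}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator*{\argmin}{argmin}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}

\title{Ordinal Bayesian Optimisation:\\ Sharp Regret Exponents under Moving Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ordinal Bayesian optimisation refits an input warping after every evaluation, so that all past observations move in the latent space. For moves of size $O(1/n)$ at round $n$, Picheny, Vakili and Artemev stated a regret bound of order $\sqrt{N\gamma_N\log N}$ for the lower confidence bound (LCB) policy. We obtain bounds that do not involve the information gain $\gamma_N$ and whose exponents do not depend on the dimension. Under the same hypotheses, a policy that samples in short bursts has regret $O(\sqrt{N\log N})$ for the squared exponential kernel and for Mat\'ern kernels with $\nu>11/4$. For $1<\nu\le2$ its regret is $\tO(N^{(\nu+1)/(2\nu+1)})$, and no policy has a better exponent. The analysis covers moves of size $n^{-\alpha}$ for every $\alpha>0$, with a matching lower bound on their cost when the minimiser is interior. For interior minimisers we also find the exact exponent of LCB. It equals $3/5$ when $\alpha=1$ and $\nu\ge2$. The original bound therefore fails for smooth kernels in its stated generality, and a change of policy is necessary.
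\end{abstract}

\section{Introduction}
We consider the sequential minimisation of a Gaussian process (GP) sample $f$ over a latent space $\Sset=[0,1]^d$. In the ordinal approach to Bayesian optimisation (BO) of \citet{picheny}, only the ranks of the inputs and outputs are trusted. Latent locations are fitted parameters, and they all change whenever a point is added. The main theorem of that paper assumes that each location moves by $O(1/n)$ at round $n$. It bounds the regret of LCB after $N$ rounds by
\begin{equation}\label{eq:old}
\sqrt{4N\beta_N\big(C_1\gamma_N+C_2\log(N+1)\big)}+C_3,
\end{equation}
where $\beta_N\asymp\log N$ and $\gamma_N$ is the maximal information gain. This is the rate of \citet{srinivas} for fixed locations. It gives $O(\sqrt{N\log^{d+2}N})$ for the squared exponential (SE) kernel and $\tO(N^{(\nu+d)/(2\nu+d)})$ for the Mat\'ern kernel of smoothness $\nu$ \citep{vakili}.

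For fixed locations, much more is now known. In one dimension, \citet{scarlett} proved an $O(\sqrt{N\log N})$ upper bound and an $\Omega(\sqrt N)$ lower bound. \citet{iwazaki} and \citet{takeno} obtained $\tO(\sqrt N)$ for confidence bound policies in any dimension, for the SE kernel and for $\nu>2$. \citet{zheng} placed the optimal expected regret for the SE kernel between $\sqrt N$ and $\sqrt N\log\log N$. These arguments need information, once acquired, to stay where it is. Changing geometries were treated by \citet{augustinsson}, but only for a finite library of warpings, and with a bound that grows with both $\gamma_N$ and the size of the library. Time-varying BO \citep{bogunovic} changes the objective rather than the design. To our knowledge, \eqref{eq:old} remains the only stated guarantee for freely moving locations.

In this work we allow moves of size $O(n^{-\alpha})$ for any $\alpha>0$ and determine their cost. Theorem~\ref{th:upper} bounds the regret of a new policy. Theorem~\ref{th:lower} is a lower bound for all policies. Theorem~\ref{th:lcb} gives upper and lower bounds for LCB itself. Table~\ref{tab} lists the exponents for $\alpha=1$. The new policy improves on the exponent of \eqref{eq:old} for every Mat\'ern kernel with $\nu>1$, except when $d=1$ and $\nu\le2$, where the two agree and we show that no improvement exists. For the Mat\'ern $3/2$ kernel used in the experiments of \citet{picheny}, the exponent falls from $(2d+3)/(2d+6)$ to the optimal value $5/8$.

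\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lcccc}
\toprule
& Bound \eqref{eq:old} & \multicolumn{2}{c}{New policy} & LCB\\
Kernel & & any minimiser & interior minimiser & interior minimiser\\
\midrule
$1<\nu\le2$ & $\frac{\nu+d}{2\nu+d}$ & $\frac{\nu+1}{2\nu+1}\,^\dagger$ & $\frac{\nu+1}{2\nu+1}\,^\dagger$ & $\frac{\nu+1}{2\nu+1}\,^\dagger$\\
$2<\nu\le5/2$ & $\frac{\nu+d}{2\nu+d}$ & $\frac{2\nu+5}{8\nu-1}$ & $\frac{3}{2\nu+1}\,^\dagger$ & $3/5\,^\ddagger$\\
$5/2<\nu\le11/4$ & $\frac{\nu+d}{2\nu+d}$ & $\frac{2\nu+5}{8\nu-1}$ & $1/2$ & $3/5\,^\ddagger$\\
$\nu>11/4$ & $\frac{\nu+d}{2\nu+d}$ & $1/2$ & $1/2$ & $3/5\,^\ddagger$\\
SE & $1/2$ & $1/2$ & $1/2$ & $3/5\,^\ddagger$\\
\bottomrule
\end{tabular}
\caption{Regret exponents for moves of size $O(1/n)$. We prove a matching lower bound for all policies ($\dagger$) or for LCB ($\ddagger$). When $d=1$, the interior exponents of the new policy hold for any minimiser.}\label{tab}
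\end{table}

The last column contradicts \eqref{eq:old} for the SE kernel and for $\nu>2d$. The proof of Lemma~2 in \citet{picheny} passes from the ratios of corresponding entries of two Gram matrices to the ratio of their determinants, and this step is not valid. We do not use that lemma.

Several of our tools have precedents for fixed designs. Elimination of cells over successive scales follows \citet{scarlett} and \citet{shekhar}. Local polynomial fits appear in \citet{liu}, and the use of higher smoothness to estimate a gradient in \citet{polyak}. Counting rounds according to their regret follows \citet{cai} and \citet{iwazaki}. Near-optimal sets were studied by \citet{grill} for Brownian motion, by \citet{zheng} for smooth GPs and by \citet{ota} for general GPs. Our contributions are variance bounds that survive the moves (Lemmas~\ref{lem:burst} to~\ref{lem:count}) and the two lower bound constructions.

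\section{Model}
\subsection{Definitions and main hypotheses}
\paragraph{Latent GP model}
Let $f\sim\GP(0,k)$ on $\Rset^d$. The kernel has unit variance and is either isotropic Mat\'ern with $\nu>1$ or SE, for which we write $\nu=\infty$. The restriction $\nu>1$ is the one under which the paths are Lipschitz, as \citet{picheny} assume. The Mat\'ern spectral density satisfies $\hat k(\xi)\asymp(1+|\xi|)^{-2\nu-d}$. The SE density is positive and decays faster than any power. The reproducing kernel Hilbert space (RKHS) $H$ has squared norm $\|u\|_H^2$ proportional to $\int|\hat u|^2/\hat k$.

Let $s^*$ minimise $f$ over $\Sset$, and put $G=f-f(s^*)$. The law of $f$ has full support in $C(\Sset)$, so $s^*$ is interior with positive probability.

\paragraph{Moving observations}
At round $n$ the policy chooses $x_n=s_n^{(n-1)}\in\Sset$. The warping step then returns locations $S_n=(s_1^{(n)},\dots,s_n^{(n)})\in\Sset^n$ and a continuous predictive mean $\mu_n$, subject to
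\begin{equation}\label{eq:move}
|s_j^{(n)}-s_j^{(n-1)}|\le\Delta_n:=Dn^{-\alpha},\qquad j\le n .
\end{equation}
The constants $D,\alpha>0$ are known, since the user imposes \eqref{eq:move} when refitting. The rule that produces $(S_n,\mu_n)$ is called the \emph{environment}. It may be random and may depend on $f$ and on the past. It is \emph{order preserving} if each move applies a strictly increasing map to each coordinate. A policy sees the earlier pairs $(S_j,\mu_j)$ and its own random seed. Its regret is
\[
R(N)=\sum_{n=1}^N G(x_n).
\]

Let $k_n$ be the GP posterior covariance for observations at $S_n$ with noise variance $\sigma^2>0$, and let $\sigma_n^2(s)=k_n(s,s)$. Set $\mu_0=0$ and $k_0=k$. Ordinal data provide no numerical labels, and the analysis of \citet[Appendix~A.1]{picheny} links $\mu_n$ to $f$ through the following property.

\begin{assumption}\label{as:point}
For every $n$ and $s\in\Sset$, the variable $(f(s)-\mu_n(s))/\sigma_n(s)$ is standard normal.
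\end{assumption}

This is all that our main upper bound needs. LCB compares all points of $\Sset$ at once, and for it we use the joint version. Our lower bounds also hold under this stronger hypothesis, which is satisfied by the exact posterior when nothing moves.

\begin{assumption}\label{as:joint}
For every $n$, the conditional law of $f-\mu_n$ given $S_n$ is $\GP(0,k_n)$.
\end{assumption}

\subsection{Notation}
Put $q=\nu$ for a Mat\'ern kernel, and fix any $q>2$ for the SE kernel. Define
\[
a=\min(\nu,2),\qquad b=2q-a,\qquad p=\lfloor q\rfloor,\qquad \omega(r)=r^a\log(e+1/r).
\]
The function $\omega$ is increasing and $\omega(2r)\le4\omega(r)$. For a finitely supported signed measure $\lambda$, let $\|\lambda\|_k^2=\iint k\,d\lambda\,d\lambda$. We use two standard descriptions of the posterior covariance. First,
\begin{equation}\label{eq:primal}
\sigma_n^2(s)=\min_{w\in\Rset^n}\Big\|\delta_s-\sum_j w_j\delta_{s_j^{(n)}}\Big\|_k^2+\sigma^2|w|^2 .
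\end{equation}
Second, $k_n$ is the reproducing kernel of $H$ for the norm
\begin{equation}\label{eq:dual}
\|u\|_n^2=\|u\|_H^2+\sigma^{-2}\sum_j u(s_j^{(n)})^2,\qquad\text{so that}\qquad \sigma_n(s)\ge\frac{|u(s)|}{\|u\|_n}.
\end{equation}
In particular $\|\lambda\|_{k_n}\le\|\lambda\|_k$, and the choice $u=k(s,\cdot)$ gives $\sigma_n^2(s)\ge\sigma^2/(n+\sigma^2)$.

\section{Bayesian optimisation}
\subsection{Lower confidence bound}
The policy analysed by \citet{picheny} is
\[
x_n\in\argmin_{s\in\Sset}\ \mu_{n-1}(s)-\beta_n^{1/2}\sigma_{n-1}(s),\qquad \beta_n=(4d+4)\log n+\text{constant}.
\]
It uses the current posterior only. If the warping empties a region, the variance there grows again and LCB returns to it. The policy below gathers information quickly, records what it has learnt before the points move far, and does not revisit a discarded region within an epoch.

\subsection{Domain decomposition}
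Time is divided into \emph{epochs} $T<n\le2T$, with $T=2,4,8,\dots$, and we write $L=\log T$. A \emph{cell} is a closed dyadic cube $Q\subseteq\Sset$, and $3Q$ is the concentric cube with three times its side. The \emph{nodes} of $Q$ form the equispaced grid with $p+1$ points per coordinate, endpoints included. Let $\varphi_y$ be the tensor Lagrange polynomial of node $y$, and let $I_Qu=\sum_yu(y)\varphi_y$. The \emph{faces} of $\Sset$ include its vertices and $\Sset$ itself.

Let $Q$ be a cell of side $h$ that meets a face $F$. Set
\[
m=\lceil h^{-2q}\rceil,\qquad \vartheta=m\Delta_T/h,\qquad m'=\lceil\vartheta^2m\rceil .
\]
A \emph{burst} on $(Q,F)$ uses consecutive rounds to query each node in $F$ exactly $m$ times and each other node $m'$ times. It then stores $P_Q=I_Q\mu_n$, where $n$ is its last round. Queries outside $F$ are costly when the minimiser lies on $F$. We take only enough of them to correct for observations that drift off the face.

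\subsection{Algorithm}
Algorithm~\ref{alg} first identifies the face of the minimiser. It then refines cells along that face down to the scale
\begin{equation}\label{eq:hT}
h_T=\max\Big\{(TL)^{-\frac1{2b}},\ (L\Delta_T)^{\frac1{2q+1}},\ (\Delta_T^2/T)^{\frac1{6q+1+b}}\Big\},
\end{equation}
where the third entry is omitted if $F=\Sset$. The procedure is interrupted when the epoch ends, and restarts in the next one. The first two queries are arbitrary.

\begin{algorithm}[ht]
\caption{Burst elimination, epoch $T<n\le2T$}\label{alg}
\begin{algorithmic}[1]
\State $h\gets h_0:=2^{-\lceil\sqrt L\rceil}$. Run a burst on $(Q,\Sset)$ for every cell $Q$ of side $h_0$.
\State Let $(Q,z)$ minimise $P_Q(z)$ over these cells and $z\in Q$.
\State Let $F$ be the smallest face containing $z$, and $\mathcal A$ the set of cells of side $h_0$ that meet $F$.
\While{$F$ is not a vertex and $h\ge h_T$}
\State For each $Q\in\mathcal A$, run a burst on $(Q,F)$ and set $v_Q=\min_{Q\cap F}P_Q$.
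\State Choose $\hat Q\in\argmin_{Q\in\mathcal A}v_Q$, and let $z$ minimise $P_{\hat Q}$ over $3\hat Q\cap F$.
\State Retain the cells with $v_Q\le v_{\hat Q}+Lh^q$.
\State Replace $\mathcal A$ by the children of retained cells that meet $F$. Set $h\gets h/2$.
\EndWhile
\State Query $z$ until the epoch ends.
\end{algorithmic}
\end{algorithm}

\section{Analysis}
Neither Algorithm~\ref{alg} nor LCB is analysed through the information gain. We bound the variance directly from \eqref{eq:primal}, using only recent observations. The starting point is a confidence bound.

\begin{lemma}\label{lem:conf}
Under Assumption~\ref{as:point} there is an almost surely finite $n_0$ such that, for $n\ge n_0$,
\begin{equation}\label{eq:conf}
|f(s)-\mu_n(s)|\le\sqrt{(2d+3)\log n}\;\sigma_n(s)
\end{equation}
at all nodes $s$ of all cells of side at least $1/n$. Under Assumption~\ref{as:joint} this holds for all $s\in\Sset$. In both cases $\Pr[n_0>t]\to0$ as $t\to\infty$, uniformly over policies and environments.
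\end{lemma}
\emph{Proof.} See Appendix~A.1.

\medskip
The constants $c,C>0$, those hidden in $O(\cdot)$, and the thresholds implied by ``large'' may depend on the fixed parameters, on the path $f$ and on $n_0$, but on nothing else. The notation $\tO$ also hides a deterministic power of the logarithm of the horizon. The law of $f$ is fixed and the tail of $n_0$ is uniform. Each almost sure upper bound below therefore holds with probability $1-\delta$, for all $N\ge2$, with a deterministic constant $C_\delta$ that is the same in every environment.

The next two lemmas concern the prior alone.

\begin{lemma}\label{lem:reg}
\begin{enumerate}
\item[(i)] We have $\|\delta_s-\delta_t\|_k\le C|s-t|$. Let $\lambda$ have total variation $|\lambda|$ and support of diameter at most $h$. Then $\|\lambda\|_k\le C|\lambda|\omega(h)$ if $\lambda$ annihilates affine functions, and $\|\lambda\|_k\le C|\lambda|h^q$ if it annihilates polynomials of degree at most $p$.
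\item[(ii)] Almost surely $f$ is $C^1$, and $|f(t)-f(s)-\nabla f(s)\cdot(t-s)|\le C\omega(|t-s|)$ for $s,t\in\Sset$.
\item[(iii)] Almost surely, for every cell $Q$ of side $h$,
\[
|f-I_Qf|+h|\nabla(f-I_Qf)|\le Ch^q\sqrt{\log(e/h)}\quad\text{on }3Q\cap\Sset .
\]
\end{enumerate}
\end{lemma}
\emph{Proof.} See Appendix~A.2.

\begin{lemma}\label{lem:geo}
Almost surely $s^*$ is unique and the following hold, where $F^*$ is the smallest face containing $s^*$.
\begin{enumerate}
\item[(i)] If $s_i^*\in\{0,1\}$, then $\partial_if(s^*)\ne0$.
\item[(ii)] If $\nu>2$, then $f$ is $C^2$ and its Hessian along $F^*$ is positive definite at $s^*$. Moreover $G(s)\ge c|s-s^*|^2$ on $\Sset$ and $G(s)\le C|s-s^*|^2$ on $F^*$.
\item[(iii)] For $\epsilon\le1/2$, the set $\{s\in\Sset:G(s)\le\epsilon\}$ is covered by $C\log^{d+2}(1/\epsilon)$ cubes of side $\epsilon^{1/a}$.
\end{enumerate}
\end{lemma}
\emph{Proof.} See Appendix~A.3.

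\subsection{Regret of burst elimination}
A burst reaches accuracy of order $h^q$ even though its points may move by nearly $h$, which is much larger. The reason is that a slightly deformed grid still reproduces polynomials exactly. We write $\nabla_F$ for the gradient along $F$.

\begin{lemma}\label{lem:burst}
Suppose that Assumption~\ref{as:point} holds and $T$ is large. Every completed burst on $(Q,F)$ whose side satisfies $h\ge1/T$ and $h^{2q+1}\ge L\Delta_T$ gives
\[
|f-P_Q|+h|\nabla_F(f-P_Q)|\le\eta_h:=C\sqrt L\,h^q\quad\text{on }3Q\cap F.
\]
\end{lemma}
\emph{Proof.} See Appendix~A.4.

\begin{theorem}\label{th:upper}
Under \eqref{eq:move} and Assumption~\ref{as:point}, Algorithm~\ref{alg} almost surely satisfies
\[
R(N)=\tO\big(\sqrt N\big)+\tO\Big(N^{1-\frac{\alpha b}{2q+1}}\Big)+\tO\Big(N^{1-\frac{(1+2\alpha)b}{6q+1+b}}\Big).
\]
The third term is absent if $s^*$ is interior or a vertex. If $\nu>2$, the first term is $O(\sqrt{N\log N})$.
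\end{theorem}

The regret is thus sublinear for every $\alpha>0$. If $\nu\le2$ and $\alpha\le1$, the second term dominates the other two. If $\nu>2$ and $\alpha=1$, the last two exponents are $3/(2q+1)$ and $(2q+5)/(8q-1)$, and both are below $1/2$ when $q>11/4$. This gives the entries of Table~\ref{tab}, with $q=3$ for the SE kernel. For that kernel, a large enough $q$ gives $O(\sqrt{N\log N})$ for any $\alpha>1/2$.

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Fix a large $T$. The scale $h_T$ is polynomially small in $T$ and is at least $1/T$. The scale $h_0=T^{-o(1)}$ is smaller than any fixed power of $1/L$. Hence $h_0\ge h_T$, and Lemma~\ref{lem:burst} applies to every completed burst of the epoch.

\emph{The face is correct.} The point $z$ of line~2 satisfies $G(z)\le2\eta_{h_0}=o(h_0)$. By uniqueness of the minimiser, $z\to s^*$ as $T\to\infty$. Thus $0<z_i<1$ whenever $0<s_i^*<1$. If $s_i^*=0$, then $\partial_if\ge c$ near $s^*$ by Lemma~\ref{lem:geo}(i), so $cz_i\le G(z)=o(h_0)$. The $i$th side of the selected cell $Q$ is therefore $[0,h_0]$. On this cell $\partial_iP_Q\ge c-\eta_{h_0}/h_0>0$, which forces $z_i=0$. The case $s_i^*=1$ is symmetric, so $F=F^*$.

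Line~1 and the first pass through the loop use $O(h_0^{-d-2q})=T^{o(1)}$ rounds. If $F$ is a vertex, then $z=s^*$ and there is no further regret. Assume from now on that it is not.

\emph{The retained cells are nearly optimal.} We have $2\eta_h\le Lh^q$. If $s^*\in Q\in\mathcal A$, then $v_Q\le f(s^*)+\eta_h\le v_{\hat Q}+2\eta_h$, so $Q$ is retained. By induction, $s^*$ lies in an active cell at every scale, and $v_{\hat Q}\le f(s^*)+\eta_h$. It follows that each retained cell contains a point $y\in F$ with
\begin{equation}\label{eq:kept}
G(y)\le Lh^q+2\eta_h\le2Lh^q .
\end{equation}
These points tend to $s^*$ as $T\to\infty$, uniformly in $h\le h_0$.

\emph{Cost of exploration.} Consider a scale $h<h_0$. Every node $x$ of an active cell is within $Ch$ of a point $y\in F$ with $G(y)\le CLh^q$, by \eqref{eq:kept} for the parent cell. Since $f$ is Lipschitz and $q>1$, this gives $G(x)\le Ch$. For nodes in $F$ we can say more.
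\begin{itemize}
\item If $\nu>2$, then $|y-s^*|\le C\sqrt{Lh^q}=o(h)$ by Lemma~\ref{lem:geo}(ii). There are $O(1)$ active cells, and $G(x)\le Ch^2$ at their nodes in $F$.
\item If $\nu\le2$, there are $\tO(1)$ active cells by Lemma~\ref{lem:geo}(iii). For $x\in F$, the point $2y-x$ lies in $F$, because $s^*$ is in the relative interior of $F$. Lemma~\ref{lem:reg}(ii) gives $G(x)\le G(x)+G(2y-x)\le2G(y)+C\omega(h)\le CLh^a$.
\end{itemize}
Let $\Lambda$ denote a factor that is $O(1)$ in the first case and $\tO(1)$ in the second. At scale $h$, the nodes in $F$ cost at most $\Lambda h^{a-2q}=\Lambda h^{-b}$. Nodes outside $F$ exist only if $F\ne\Sset$, and cost at most
\[
\Lambda hm'\le\Lambda\big(h+8\Delta_T^2h^{-6q-1}\big).
\]
These bounds are geometric in the scale. When $F\neq\Sset$, \eqref{eq:hT} gives $\Delta_T^2h_T^{-6q-1}\le Th_T^b$. Exploration therefore costs at most $T^{o(1)}+\Lambda(h_T^{-b}+Th_T^b)$, whether or not it is interrupted.

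\emph{Cost of exploitation.} If the loop terminates, its last scale satisfies $h<2h_T$. Since $P_{\hat Q}(z)\le v_{\hat Q}$, we have $G(z)\le2\eta_h$. For $\nu\le2$ this is at most $CLh^b$, as $b=q$.

For $\nu>2$, let $z_0\in\hat Q\cap F$ attain $v_{\hat Q}$. Then also $G(z_0)\le2\eta_h$, so both $z$ and $z_0$ lie within $C\sqrt{\eta_h}=o(h)$ of $s^*$. Hence $z$ is in the relative interior of $3\hat Q\cap F$, and $\nabla_FP_{\hat Q}(z)=0$. Strong convexity of $f$ along $F$ near $s^*$ yields
\[
G(z)\le C|\nabla_Ff(z)|^2\le C(\eta_h/h)^2\le CLh^{2q-2}=CLh^b .
\]

\emph{Conclusion.} The regret of the epoch is at most $T^{o(1)}+\Lambda(h_T^{-b}+TLh_T^b)$. By \eqref{eq:hT}, this is at most
\[
\Lambda\Big(\sqrt{TL}+TL(L\Delta_T)^{\frac b{2q+1}}+TL(\Delta_T^2/T)^{\frac b{6q+1+b}}\Big),
\]
without the last term if $F=\Sset$. Summing over the epochs proves the theorem.
\end{proof}

\subsection{A lower bound for all policies}
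The second term of Theorem~\ref{th:upper} is unavoidable. Let $\kappa=(2\nu-a)/(2\nu+1)$, which equals $b/(2q+1)$ for a Mat\'ern kernel. For the SE kernel let $\kappa=1$, the limit of $b/(2q+1)$ as $q\to\infty$.

\begin{theorem}\label{th:lower}
There is a deterministic $K$ with the following property. For each large $N$ there is an order preserving environment satisfying \eqref{eq:move} and Assumption~\ref{as:joint} such that, uniformly over all policies,
\[
\Pr\Big[R(N)\ge N^{1-\alpha\kappa}(\log N)^{-K}\ \Big|\ s^*\text{ is interior}\Big]\longrightarrow1 .
\]
\end{theorem}

Write $\clip_\Delta$ for the projection of $\Rset$ onto $[-\Delta,\Delta]$. We shall use an elementary fact twice. If $0\le u_{j+1}\le u_j-\frac12\min(u_j,\Delta)$, then $u_j\le\Delta$ after at most $\lceil2u_0/\Delta\rceil$ steps, and $u_j$ at least halves at each later step. Consequently
\begin{equation}\label{eq:rec}
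\sum_{j\ge0}u_j^2\le Cu_0^2(1+u_0/\Delta).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
The environment sweeps the observations towards a family of hyperplanes and hides a component of $f$ that vanishes on them. Until the last step, all constants are deterministic.

\emph{The moves.} Let $\Delta=\Delta_N\le1$. Define $h$ by $1/h=\lceil\Delta^{-1/(2\nu+1)}\rceil$, with $h=1$ for the SE kernel, and put $A=\sqrt{\Delta/h}$. Let $\pi(t)$ be the multiple of $h$ nearest to $t$, with ties broken downwards. In each round $n\le N$, apply to the first coordinate of every location the map
\[
t\mapsto t-\tfrac12\clip_\Delta(t-\pi(t)).
\]
This map is strictly increasing, preserves $[0,1]$ and respects \eqref{eq:move}. A new point is within $h/2$ of the hyperplanes $\{s_1\in h\mathbb Z\}$, and $S_n$ contains one point of each age. Comparing each point with the iterates of $u\mapsto u-\frac12\min(u,\Delta)$ from $u_0=h/2$, we obtain from \eqref{eq:rec}, whatever the queries,
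\begin{equation}\label{eq:dist}
\sum_{j\le n}\operatorname{dist}\big(s_{j,1}^{(n)},h\mathbb Z\big)^2\le Ch^3/\Delta .
\end{equation}

\emph{The hidden component.} Let $W$ be a stationary centred GP of unit variance whose spectral measure is uniform on the unit ball. A function $w$ in the unit ball of its RKHS satisfies $|w|\le1$ and $\|w\|_{L^2}\le C$, and $\hat w$ is supported in the unit ball. Consider
\[
u(s)=A\sin(\pi s_1/h)\,w(s/h).
\]
Its Fourier transform is supported in $\{|\xi|\le(\pi+1)/h\}$, and $\|u\|_{L^2}\le CAh^{d/2}$. Thus $\|u\|_H\le CAh^{-\nu}\le C$ for a Mat\'ern kernel, and $\|u\|_H\le CA\le C$ for the SE kernel. By \eqref{eq:dist}, $\sum_ju(s_j^{(n)})^2\le CA^2h/\Delta=C$. So there is $c_0>0$ with $\|c_0u\|_n\le1$ for all such $w$ and all $0\le n\le N$.

Let $k_g$ be the covariance of
\[
g(s)=c_0A\sin(\pi s_1/h)\,W(s/h).
\]
For any kernel, $\|\lambda\|$ is the supremum of $\int u\,d\lambda$ over the unit ball of its RKHS. Hence $\|\lambda\|_{k_g}\le\|\lambda\|_{k_n}$ for all $\lambda$, and $k_n-k_g$ is a covariance for $0\le n\le N$. All covariances used here are dominated by $k$, so the corresponding processes have $C^1$ versions.

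\emph{The means.} Realise $f=\tilde f+g$, where $\tilde f\sim\GP(0,k-k_g)$ is independent of $g$. At round $n\le N$, draw $\xi_n\sim\GP(0,k_n-k_g)$ with fresh randomness and return $\mu_n=\tilde f+\xi_n$. Everything the policy sees or does in these rounds is a function of $\tilde f$ and of random seeds independent of $g$. Given $S_n$, the processes $g$ and $\xi_n$ are therefore independent, and $f-\mu_n=g-\xi_n$ has law $\GP(0,k_n)$. After round $N$, stop the moves and return $f$ plus a fresh draw from $\GP(0,k_n)$. Assumption~\ref{as:joint} holds.

\emph{The regret.} The variables $W(s)$ and $\partial_1W(s)$ are uncorrelated, so for every $s$,
\[
\operatorname{Var}\partial_1g(s)=(c_0A/h)^2\big(\pi^2\cos^2(\pi s_1/h)+\sin^2(\pi s_1/h)\operatorname{Var}\partial_1W(0)\big)\ge c(A/h)^2 .
\]
Put $\Gamma=A/(h\log N)$. Conditioning on $(\tilde f,x_n)$ gives $\Pr[|\partial_1f(x_n)|<\Gamma]\le C/\log N$. By Markov's inequality, with probability $1-O(1/\log N)$ at least $N/2$ queries satisfy $|\partial_1f(x_n)|\ge\Gamma$.

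Suppose that $s^*$ is interior, let $x$ be such a query, and put $t=(\Gamma/\log^2N)^{1/(a-1)}$. Then $\omega(t)=o(t\Gamma)$. Outside a fixed small ball around $s^*$ we have $G\ge c$. Inside it, $x\pm te_1\in\Sset$, and Lemma~\ref{lem:reg}(ii) gives
\[
0\le\min_\pm G(x\pm te_1)\le G(x)-t\Gamma+C\omega(t).
\]
In both cases $G(x)\ge t\Gamma/2$ once $N$ exceeds a threshold depending only on $f$, whose law does not depend on $N$. Finally, $A/h\asymp\Delta^{(\nu-1)/(2\nu+1)}$, with exponent $1/2$ for the SE kernel. Up to a fixed power of $\log N$, the quantity $t\Gamma$ is thus $(A/h)^{a/(a-1)}\asymp\Delta^\kappa$.
\end{proof}

\subsection{Regret of the lower confidence bound}
For LCB the design is not under our control. Recent observations near a query $x$ make the variance small at their barycentre $y$, which need not be $x$. The next lemma closes this gap. If the variance increased quickly from $y$ to $x$, then LCB would have gone further in that direction.

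\begin{lemma}\label{lem:lcb}
Suppose that \eqref{eq:conf} holds on $\Sset$ for $n\ge n_0$. For large $n$, the LCB query $x=x_n$ satisfies
\begin{equation}\label{eq:star}
G(x)+\tfrac15\beta_n^{1/2}\sigma_{n-1}(s)\le G(s)+\tfrac95\beta_n^{1/2}\sigma_{n-1}(x)\qquad\text{for all }s\in\Sset .
\end{equation}
If $y\in\Sset$ and $x\pm18(x-y)\in\Sset$, then
\begin{equation}\label{eq:extra}
\sigma_{n-1}(x)\le18\,\sigma_{n-1}(y)+C\omega(|x-y|).
\end{equation}
\end{lemma}
\emph{Proof.} See Appendix~A.5.

\medskip
Let $a'=a$ if $s^*$ is interior, and $a'=1$ otherwise.

\begin{lemma}\label{lem:count}
Under \eqref{eq:move} and the hypothesis of Lemma~\ref{lem:lcb}, the number of LCB rounds $T<n\le2T$ with $\epsilon<G(x_n)\le2\epsilon$ is, uniformly in $\epsilon>0$,
\[
\tO\big(\epsilon^{-2}(1+T\Delta_T\,\epsilon^{-1/a'})\big).
\]
\end{lemma}
\emph{Proof.} See Appendix~A.6.

\begin{theorem}\label{th:lcb}
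\begin{enumerate}
\item[(i)] Under \eqref{eq:move} and Assumption~\ref{as:joint}, LCB almost surely satisfies
\[
R(N)=\tO\Big(\sqrt N+N^{1-\frac{\alpha a'}{2a'+1}}\Big).
\]
\item[(ii)] Let $\nu>2$ and $\alpha\le1$. Let round $n$ apply to coordinate $i$ of every location the increasing map $t\mapsto t-\frac12\clip_{\Delta_n/\sqrt d}(t-s_i^*)$, for $i=1,\dots,d$. Let the means satisfy Assumption~\ref{as:joint}. There is a deterministic $K$ such that, almost surely on the event that $s^*$ is interior, LCB has $R(N)\ge N^{1-2\alpha/5}(\log N)^{-K}$ for all large $N$.
\item[(iii)] For the SE kernel with $d=1$, both statements remain true if, in place of Assumption~\ref{as:joint}, $\mu_n$ is the usual GP regression mean for the labels $f(s_j^{(n)})+\varepsilon_{j,n}$, with fresh independent $\mathcal N(0,\sigma^2)$ noise.
\end{enumerate}
\end{theorem}

Means as in (ii) exist: add to $f$ a fresh draw from $\GP(0,k_n)$. For interior minimisers and $\alpha\le1$, the exponent in (i) is exact. This follows from (ii) when $\nu>2$ and from Theorem~\ref{th:lower} when $\nu\le2$. Part (iii) shows that the failure of \eqref{eq:old} also occurs with ordinary regression on correct labels.

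\begin{proof}[Proof of Theorem~\ref{th:lcb}]
(i) In epoch $T$, put $\epsilon_*=\max(T^{-1/2},\Delta_T^{a'/(2a'+1)})$. Rounds with $G(x_n)\le\epsilon_*$ cost at most $T\epsilon_*$. Summing Lemma~\ref{lem:count} over $\epsilon=2^i\epsilon_*$, the other rounds cost
\[
\tO\big(\epsilon_*^{-1}+T\Delta_T\epsilon_*^{-1-1/a'}\big)=\tO(T\epsilon_*).
\]
It remains to sum over the epochs.

(ii) Fix a large epoch $T$, and put $\Delta=\Delta_{2T}$ and $r_j=|x_j-s^*|$. Lemma~\ref{lem:geo}(ii) gives $G(x_j)\asymp r_j^2$. Up to round $2T$, the distance of each coordinate of each point from $s_i^*$ obeys the recursion preceding \eqref{eq:rec}, with $\Delta/\sqrt d$ in place of $\Delta$.

\emph{The value at $s^*$ is well determined.} By (i), $R(T/2)=\tO(T\Delta^{2/5})$. So at least $T/4$ of the first $T/2$ queries have $r_j=\tO(\Delta^{1/5})$. Each of them comes within $1/T$ of $s^*$ after $\tO(\Delta^{-4/5})=o(T)$ moves, and stays there. Equal weights on these points in \eqref{eq:primal} give
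\begin{equation}\label{eq:centre}
\sigma_{n-1}(s^*)\le CT^{-1/2},\qquad T<n\le2T .
\end{equation}

\emph{The slope at $s^*$ is not.} Let $M_n=\sum_{j\le n}|s_j^{(n)}-s^*|^2$. By \eqref{eq:rec},
\[
\sum_{n\le2T}M_n\le C\sum_{j\le2T}\big(r_j^2+r_j^3/\Delta\big).
\]
Since $\alpha\le1$, we have $1+T'\Delta_{T'}\le CT\Delta$ for all $T'\le T$. By Lemma~\ref{lem:count}, the number of $j\le2T$ with $\epsilon<G(x_j)\le2\epsilon$ is therefore $\tO(T\Delta\epsilon^{-5/2})$. Splitting at $\epsilon=\Delta^{2/5}$ and summing dyadically gives
\[
\sum_{j\le2T}r_j^3\le CT\Delta^{3/5}+\sum_{\epsilon=2^i\Delta^{2/5},\ i\ge0}\tO(T\Delta/\epsilon)=\tO(T\Delta^{3/5}).
\]
Hence $\sum_{n\le2T}M_n=\tO(T\Delta^{-2/5})$. For a suitable deterministic $K_1$, at least half of the rounds $n$ of the epoch thus satisfy $1+M_{n-1}\le M:=\Delta^{-2/5}L^{K_1}$.

Fix such a round. The function $u(s)=\partial_{t_1}k(s,t)|_{t=s^*}$ belongs to $H$, is Lipschitz, and satisfies $u(s^*)=0$ and $\partial_1u(s^*)>0$. Thus $\|u\|_{n-1}^2\le CM$. At $s=s^*+M^{-1/2}e_1$, inequality \eqref{eq:dual} gives $\sigma_{n-1}(s)\ge c/M$, while $G(s)\le C/M$. Since $\beta_n\to\infty$, \eqref{eq:star} implies $\sigma_{n-1}(x_n)\ge c/M$.

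\emph{The query is far from $s^*$.} If $x_n$ lies outside a fixed small ball around $s^*$, then $G(x_n)\ge c$. Otherwise \eqref{eq:extra} applies with $y=s^*$. As $T^{-1/2}=o(1/M)$, it gives, together with \eqref{eq:centre}, $\omega(r_n)\ge c/M$. In both cases $G(x_n)\ge c/(ML)$. The epoch therefore costs at least $cT\Delta^{2/5}L^{-K_1-1}$. Apply this to the last epoch completed by round $N$.

(iii) The proofs of (i) and (ii) use Assumption~\ref{as:joint} only through \eqref{eq:conf}. We verify that inequality for the regression mean in Appendix~A.1.
\end{proof}

\section{Concluding comments}
For a Mat\'ern kernel and an interior minimiser, moves of size $n^{-\alpha}$ cost $N^{1-\alpha\kappa}$ up to logarithms, with $\kappa=\max(\nu,2\nu-2)/(2\nu+1)$ in every dimension. LCB attains this cost when $\nu\le2$. It misses it by a power of $N$ when $\nu>2$ and $\alpha\le1$. A user who prefers to keep LCB can instead tighten \eqref{eq:move} to $\alpha=3/2$, for which Theorem~\ref{th:lcb} gives $\tO(\sqrt N)$ wherever the minimiser lies.

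Some questions remain. We have not shown that the boundary term of Theorem~\ref{th:upper} is necessary. At $\alpha=1$ it affects the exponent only when $d\ge2$ and $2<\nu<11/4$. As in \citet{iwazaki}, the dependence of our constants on the confidence level is not explicit. Finally, like \eqref{eq:old}, our results concern latent regret, assume calibrated predictions, and range over all admissible moves. The particular moves produced by variational fitting may be more benign than those of our lower bounds.

\section*{Appendix A.1: Proof of Lemma~\ref{lem:conf}}
Cells of side at least $1/n$ have $O(n^d)$ nodes in total. Under Assumption~\ref{as:point}, \eqref{eq:conf} fails at a given node with probability at most $2n^{-d-3/2}$. The union bound is summable in $n$, which proves the first claim and its uniformity.

For the second claim, let $\xi$ be any continuous field which, given $S_n$, is centred Gaussian with covariance dominated by $k_n$. On the grid of mesh $1/n$ we have $|\xi|\le\sqrt{(2d+5/2)\log n}\,\sigma_n$, except with probability $O(n^{-5/4})$. By Lemma~\ref{lem:reg}(i), the increments of $\xi$ have standard deviation at most $C|s-t|$, and $\sigma_n$ is $C$-Lipschitz, with $C$ deterministic. Dudley's entropy bound and Gaussian concentration show that $\xi$ oscillates by at most $C\sqrt{\log n}/n$ on every grid cube, except with probability $O(n^{-2})$. Since $\sigma_n\ge cn^{-1/2}$, we obtain for large $n$
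\begin{equation}\label{eq:xi}
|\xi|\le\Big(\sqrt{(2d+5/2)\log n}+1\Big)\sigma_n\quad\text{on }\Sset,
\end{equation}
except with probability $O(n^{-5/4})$. Take $\xi=f-\mu_n$ and sum over $n$.

\paragraph{The regression mean of Theorem~\ref{th:lcb}(iii)}
Let $w(s)$ attain the minimum in \eqref{eq:primal}, and put $\lambda_s=\delta_s-\sum_jw_j(s)\delta_{s_j^{(n)}}$. Then
\[
f(s)-\mu_n(s)=\int f\,d\lambda_s-\sum_jw_j(s)\varepsilon_{j,n},\qquad
k_n(s,t)=\langle\lambda_s,\lambda_t\rangle_k+\sigma^2w(s)\cdot w(t).
\]
The noise term has conditional covariance dominated by $k_n$, so it satisfies \eqref{eq:xi} for all large $n$.

We bound the other term for all designs at once. If $l$ is the lengthscale, the functions $\phi_i(s)=e^{-s^2/(2l^2)}(s/l)^i/\sqrt{i!}$ form an orthonormal basis of $H$, and $f=\sum_iZ_i\phi_i$ with independent standard normal $Z_i$. Let $f_J$ be the partial sum up to $J=\lceil5\log n/\log\log n\rceil$. Almost surely $\|f_J\|_H^2=O(J)=o(\log n)$. Also $\sup_\Sset|f-f_J|\le n^{-2}$ for large $n$, because $\sqrt{J!}=n^{5/2+o(1)}$. Since $\|\lambda_s\|_k\le\sigma_n(s)$ and $|w(s)|\le1/\sigma$,
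\[
\Big|\int f\,d\lambda_s\Big|\le\|f_J\|_H\,\sigma_n(s)+n^{-2}(1+\sqrt n/\sigma)=o(\sqrt{\log n})\,\sigma_n(s).
\]
Thus \eqref{eq:conf} holds on $\Sset$ for all large $n$. \qed

\section*{Appendix A.2: Proof of Lemma~\ref{lem:reg}}
(i) If $\lambda$ annihilates polynomials of degree at most $j$, Taylor's formula about a point of its support gives $|\hat\lambda(\xi)|\le|\lambda|\min(1,(h|\xi|)^{j+1})$. Therefore
\[
\|\lambda\|_k^2\le C|\lambda|^2\int\min\big(1,(h|\xi|)^{2j+2}\big)\hat k(\xi)\,d\xi .
\]
For $j=0$ the integral is $O(h^2)$, since $\nu>1$. For $j=1$, the bound $\hat k(\xi)\le C(1+|\xi|)^{-2a-d}$ makes it $O(h^{2a}\log(e+1/h))$. For $j=p$, the bound $\hat k(\xi)\le C|\xi|^{-2q-d}$ and the inequality $p+1>q$ make it $O(h^{2q})$.

(ii) The same spectral computation gives
\[
\mathbb E|\nabla f(s)-\nabla f(t)|^2\le Cr^{2a-2}\log(e+1/r),\qquad r=|s-t|.
\]
By Dudley's bound on the modulus of continuity, $f$ is $C^1$ and almost surely $|\nabla f(s)-\nabla f(t)|\le Cr^{a-1}\log(e+1/r)$ on $\Sset$. Integrate along the segment from $s$ to $t$.

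(iii) On $3Q$ we have $|\varphi_y|\le C$ and $|\nabla\varphi_y|\le C/h$. For $s\in3Q$, the measure $\delta_s-\sum_y\varphi_y(s)\delta_y$ annihilates polynomials of degree at most $p$. By (i), $f(s)-I_Qf(s)$ is Gaussian with standard deviation at most $Ch^q$. Take a union bound over the cells of side $h$ and over a grid in $3Q\cap\Sset$ of mesh at most $h^q$. There are polynomially many events in $1/h$, so the Borel--Cantelli lemma along dyadic $h$ gives the bound on $|f-I_Qf|$ at all grid points. Both $f$ and $I_Qf$ are Lipschitz on $3Q\cap\Sset$ with constant $C\sup_\Sset|\nabla f|$, so the bound extends to that set.

For the gradient, fix $s\in3Q\cap\Sset$. Choose nested cells $Q_j\ni s$ of side $h_j=2^{-j}h$, $j\ge0$, with $Q_0\subseteq3Q$, and put $Q_{-1}=Q$. The polynomial $I_{Q_j}f-I_{Q_{j-1}}f$ is $O(h_j^q\sqrt{\log(e/h_j)})$ on $Q_j$. Its degree is bounded, so its gradient there is $O(h_j^{q-1}\sqrt{\log(e/h_j)})$. By (ii), $\nabla I_{Q_j}f(s)\to\nabla f(s)$. Summing over $j$ proves the claim, since $q>1$. \qed

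\section*{Appendix A.3: Proof of Lemma~\ref{lem:geo}}
A continuous Gaussian process on a compact metric space, whose increments between distinct points have positive variance, almost surely has a unique minimiser \citep[Lemma~2.6]{kim}. This applies to $f$ on $\Sset$ and on each face.

(i) Consider the facet $E=\Sset\cap\{s_i=0\}$. The kernel is an even function of $s_i-t_i$, so $\operatorname{Cov}(\partial_if(s),f(t))=0$ for $s,t\in E$. The restrictions of $\partial_if$ and $f$ to $E$ are therefore independent. The value of $\partial_if$ at the minimiser of $f$ over $E$ is then a nondegenerate Gaussian variable, and is almost surely nonzero. If $s^*\in E$, it is that minimiser. The facets $\{s_i=1\}$ are treated in the same way.

(ii) We use Corollary~11.3.2 of \citet{adler}. It concerns a centred Gaussian field on a rectangle whose first and distinct second derivatives have a nondegenerate joint law at each point, and whose second derivatives have mean square increments $O(|\log|s-t||^{-1-\epsilon})$ for some $\epsilon>0$. Such a field is almost surely a Morse function. In particular it is $C^2$, and its restriction to each face has only nondegenerate critical points. The first condition holds here because $\hat k>0$, and the second because $\nu>2$.

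The point $s^*$ is a minimiser in the relative interior of $F^*$, so its Hessian along $F^*$ is positive definite. Let $\bar s$ be the projection of $s$ onto $F^*$. Near $s^*$, Taylor's formula gives $G(\bar s)\asymp|\bar s-s^*|^2$, and (i) gives $G(s)\ge G(\bar s)+c|s-\bar s|$. Compactness and uniqueness extend the stated bounds to $\Sset$ and $F^*$.

(iii) For $\nu>2$ this follows from (ii). Let $\nu\le2$. For an integer $\ell\ge1$, put $h=2^{-\ell}$ and $\epsilon_\ell=h^\nu/\sqrt\ell$. Call a cell $Q$ of side $h$ \emph{good} if $\min_QG\le\epsilon_\ell$. Let $B_Q$ be the set of continuous functions all of whose minimisers over $\Sset$ lie in $3Q$. A function belongs to at most $4^d$ of these sets, so $\sum_Q\Pr[f\in B_Q]\le4^d$.

Rescale a fixed smooth bump to obtain $\psi_Q$, equal to $1$ on $Q$ and to $0$ outside $3Q$. The Fourier formula for the norm gives $\|\psi_Q\|_H\le Ch^{-\nu}$. Thus $u=2\epsilon_\ell\psi_Q$ has norm $\varrho\le C/\sqrt\ell$. If $Q$ is good, then $f-u$ is below $f(s^*)$ somewhere on $Q$ and at least $f(s^*)$ on $\Sset\setminus3Q$. Hence $f-u\in B_Q$.

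By the Cameron--Martin theorem, the law of $f-u$ has density $\exp(\varrho Z-\varrho^2/2)$ with respect to that of $f$, and under the former law $Z\sim\mathcal N(\varrho,1)$. Splitting according to whether $Z$ exceeds $t=\varrho+\sqrt{2d\ell}$ gives
\[
\Pr[Q\text{ is good}]\le e^{\varrho t}\Pr[f\in B_Q]+e^{-d\ell}\le C\Pr[f\in B_Q]+2^{-d\ell},
\]
with $C$ deterministic. The expected number of good cells is therefore bounded in $\ell$. By Markov's inequality and the Borel--Cantelli lemma, there are at most $\ell^2$ good cells for all large $\ell$.

Given a small $\epsilon$, take the largest $\ell$ with $\epsilon_\ell\ge\epsilon$. Then $\ell=O(\log(1/\epsilon))$ and $h\le C(\epsilon\sqrt\ell)^{1/\nu}$. The good cells cover $\{G\le\epsilon\}$, and each is covered by $C\ell^{d/(2\nu)}$ cubes of side $\epsilon^{1/\nu}$. \qed

\section*{Appendix A.4: Proof of Lemma~\ref{lem:burst}}
The hypothesis gives $\vartheta\le2\Delta_Th^{-2q-1}\le2/L$, so $m'\le m$. The burst lasts at most $(p+1)^dm$ rounds. At its last round $n$, each of its points is therefore within $(p+1)^d\vartheta h$ of the node where it was queried, and in particular lies in $3Q$.

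For a node $y$, let $m_y\in\{m,m'\}$ be its number of queries, and let $\lambda_y$ be the empirical probability measure of their current positions. The matrix indexed by pairs of nodes,
\[
V_{y'y}=\int\varphi_{y'}\,d\lambda_y,
\]
differs from the identity by $O(\vartheta)$. It is thus invertible for large $T$, and its inverse also differs from the identity by $O(\vartheta)$.

Fix a node $x\in F$ and let $w$ be the column of $V^{-1}$ indexed by $x$. Then $w_x=1+O(\vartheta)$ and $w_y=O(\vartheta)$ for $y\ne x$. The measure $\delta_x-\sum_yw_y\lambda_y$ annihilates every $\varphi_{y'}$, and hence every polynomial of degree at most $p$. In \eqref{eq:primal}, give weight $w_y/m_y$ to each point of the burst queried at $y$, and weight zero to all other points. Lemma~\ref{lem:reg}(i) yields
\[
\sigma_n^2(x)\le Ch^{2q}+\sigma^2\sum_y\frac{w_y^2}{m_y}\le C\Big(h^{2q}+\frac1m+\frac{\vartheta^2}{m'}\Big)\le Ch^{2q}.
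\]
By Lemma~\ref{lem:conf}, $|\mu_n(x)-f(x)|\le C\sqrt L\,h^q$ at every node in $F$. The Lagrange polynomials of the other nodes vanish identically on $F$. Therefore
\[
|P_Q-I_Qf|+h|\nabla_F(P_Q-I_Qf)|\le C\sqrt L\,h^q\quad\text{on }3Q\cap F .
\]
Lemma~\ref{lem:reg}(iii) and $h\ge1/T$ complete the proof. \qed

\section*{Appendix A.5: Proof of Lemma~\ref{lem:lcb}}
Write $B=\beta_n^{1/2}$ and $\varsigma=\sigma_{n-1}$. Since $(2d+3)/(4d+4)\le5/8<(4/5)^2$, we have $|f-\mu_{n-1}|\le\frac45B\varsigma$ for large $n$. The acquisition function therefore lies between $f-\frac95B\varsigma$ and $f-\frac15B\varsigma$. Comparing its values at $x$ and $s$ proves \eqref{eq:star}. Taking $s=s^*$ gives
\begin{equation}\label{eq:inst}
G(x)\le\tfrac95B\varsigma(x).
\end{equation}

Now let $s^\pm=x\pm18(x-y)$ and $r=|x-y|$. Lemma~\ref{lem:reg}(ii) and $G(s^-)\ge0$ give $G(s^+)\le2G(x)+C\omega(r)$. Insert this into \eqref{eq:star} with $s=s^+$, and use \eqref{eq:inst} and $B\ge1$, to obtain
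\[
\varsigma(s^+)\le18\,\varsigma(x)+C\omega(r).
\]
The measure $19\delta_x-18\delta_y-\delta_{s^+}$ annihilates affine functions. Lemma~\ref{lem:reg}(i) and the triangle inequality for $\|\cdot\|_{k_{n-1}}$ give
\[
19\,\varsigma(x)\le18\,\varsigma(y)+\varsigma(s^+)+C\omega(r).
\]
The two displays together imply \eqref{eq:extra}. \qed

\section*{Appendix A.6: Proof of Lemma~\ref{lem:count}}
The claim is trivial unless $T$ is large and $T^{-1/2}\le\epsilon\le\max_\Sset G$. Call a round \emph{relevant} if $\epsilon<G(x_n)\le2\epsilon$. Set
\[
r=(\epsilon/L^2)^{1/a},\qquad m=\lceil L^2/\epsilon^2\rceil,\qquad\text{so that}\qquad \omega(r)+m^{-1/2}\le C\epsilon/L .
\]
By Lemma~\ref{lem:geo}(iii), the relevant queries are covered by $\tO(1)$ boxes of diameter at most $r$. For a length $\rho$ chosen below, cut the epoch into at most $1+T\Delta_T/\rho$ windows of at most $\lceil\rho/\Delta_T\rceil$ rounds. If $j<n$ lie in one window, then $|s_j^{(n-1)}-x_j|\le\rho$.

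We show that each box receives at most $m$ relevant queries in each window. Suppose instead that $x=x_n$ is relevant and is preceded by a set $\mathcal J$ of $m$ relevant rounds in the same box and window. It suffices to find $y\in\Sset$ with
\begin{equation}\label{eq:goal}
x\pm18(x-y)\in\Sset,\qquad|x-y|\le2r,\qquad\sigma_{n-1}(y)\le C\epsilon/L .
\end{equation}
Indeed, \eqref{eq:extra} and \eqref{eq:inst} then give $G(x)\le C\epsilon/\sqrt L<\epsilon$, a contradiction. The number of relevant rounds is then $\tO(m(1+T\Delta_T/\rho))$.

\emph{Any minimiser.} Take $\rho=\epsilon/L$. Split $[0,1]$ into the end intervals $[0,\rho]$ and $[1-\rho,1]$, and $O(L)$ further intervals, each no longer than $1/18$ of its distance to $\{0,1\}$. Intersect the boxes with products of these intervals. There are still $\tO(1)$ boxes.

Let $\bar x$ be the average of the $x_j$, $j\in\mathcal J$, which lies in the same box as $x$. Put $y_i=x_i$ if the $i$th side of the box lies in an end interval, and $y_i=\bar x_i$ otherwise. The first two conditions in \eqref{eq:goal} hold, and $|y-\bar x|\le\sqrt d\,\rho$. Use weights $1/m$ on $\mathcal J$ in \eqref{eq:primal}. By Lemma~\ref{lem:reg}(i),
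\begin{align*}
\sigma_{n-1}(y)&\le\|\delta_y-\delta_{\bar x}\|_k+\Big\|\delta_{\bar x}-\frac1m\sum_{j\in\mathcal J}\delta_{x_j}\Big\|_k+\frac1m\sum_{j\in\mathcal J}\big\|\delta_{x_j}-\delta_{s_j^{(n-1)}}\big\|_k+\frac\sigma{\sqrt m}\\
&\le C\big(\rho+\omega(r)+m^{-1/2}\big)\le C\epsilon/L .
\end{align*}
This proves the lemma with $1$ in place of $a'$.

\emph{Interior minimiser.} There is $\epsilon_0>0$ such that $\{G\le2\epsilon_0\}$ is at positive distance from the boundary. For $\epsilon>\epsilon_0$, the bound just proved agrees with the claimed one up to a constant. For $\epsilon\le\epsilon_0$, take $\rho=r$ and let $y$ be the average of the \emph{current} positions $s_j^{(n-1)}$, $j\in\mathcal J$. Then $|x-y|\le2r$, and $x\pm18(x-y)\in\Sset$ for large $T$. The measure $\delta_y-m^{-1}\sum_{j\in\mathcal J}\delta_{s_j^{(n-1)}}$ annihilates affine functions, and its support has diameter at most $3r$. Hence
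\[
\sigma_{n-1}(y)\le C\omega(r)+\sigma m^{-1/2}\le C\epsilon/L .
\]
So \eqref{eq:goal} holds with $\rho=r$, which proves the lemma with $a'=a$. \qed

\begin{thebibliography}{99}
\bibitem[Adler and Taylor(2007)]{adler}
R.~J. Adler and J.~E. Taylor. \emph{Random Fields and Geometry}. Springer, 2007.

\bibitem[Bogunovic et~al.(2016)]{bogunovic}
I.~Bogunovic, J.~Scarlett and V.~Cevher. Time-varying Gaussian process bandit optimization. \emph{AISTATS}, 2016.

\bibitem[Cai et~al.(2021)]{cai}
X.~Cai, S.~Gomes and J.~Scarlett. Lenient regret and good-action identification in Gaussian process bandits. \emph{ICML}, 2021.

\bibitem[Grill et~al.(2018)]{grill}
J.-B. Grill, M.~Valko and R.~Munos. Optimistic optimization of a Brownian. \emph{NeurIPS}, 2018.

\bibitem[Iwazaki(2025)]{iwazaki}
S.~Iwazaki. Improved regret bounds for Gaussian process upper confidence bound in Bayesian optimization. \emph{NeurIPS}, 2025. arXiv:2506.01393.

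\bibitem[Ketabati Augustinsson and Bridges(2026)]{augustinsson}
E.~Ketabati Augustinsson and R.~A. Bridges. No-regret Bayesian optimization with finite-library input-warped kernels. arXiv:2609.02993, 2026.

\bibitem[Kim and Pollard(1990)]{kim}
J.~Kim and D.~Pollard. Cube root asymptotics. \emph{Annals of Statistics}, 18:191--219, 1990.

\bibitem[Liu et~al.(2021)]{liu}
Y.~Liu, Y.~Wang and A.~Singh. Smooth bandit optimization: generalization to H\"older space. \emph{AISTATS}, 2021.

\bibitem[Ota(2026)]{ota}
H.~Ota. Sharp bounds for near-maximizers of Gaussian processes. arXiv:2611.16233, 2026.

\bibitem[Picheny et~al.(2019)]{picheny}
V.~Picheny, S.~Vakili and A.~Artemev. Ordinal Bayesian optimisation. arXiv:1912.02493, 2019.

\bibitem[Polyak and Tsybakov(1990)]{polyak}
B.~T. Polyak and A.~B. Tsybakov. Optimal order of accuracy of search algorithms in stochastic optimization. \emph{Problems of Information Transmission}, 26(2), 1990.

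\bibitem[Scarlett(2018)]{scarlett}
J.~Scarlett. Tight regret bounds for Bayesian optimization in one dimension. \emph{ICML}, 2018.

\bibitem[Shekhar and Javidi(2018)]{shekhar}
S.~Shekhar and T.~Javidi. Gaussian process bandits with adaptive discretization. \emph{Electronic Journal of Statistics}, 12(2), 2018.

\bibitem[Srinivas et~al.(2010)]{srinivas}
N.~Srinivas, A.~Krause, S.~Kakade and M.~Seeger. Gaussian process optimization in the bandit setting: no regret and experimental design. \emph{ICML}, 2010.

\bibitem[Takeno and Iwazaki(2026)]{takeno}
S.~Takeno and S.~Iwazaki. On regret bounds of Thompson sampling for Bayesian optimization. arXiv:2603.09276, 2026.

\bibitem[Vakili et~al.(2021)]{vakili}
S.~Vakili, K.~Khezeli and V.~Picheny. On information gain and regret bounds in Gaussian process bandits. \emph{AISTATS}, 2021.

\bibitem[Zheng(2026)]{zheng}
Y.~Zheng. Posterior-width UCB: nearly tight Bayesian cumulative regret bound via sharp exploration coefficients. arXiv:2612.11358, 2026.
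\end{thebibliography}

\end{document}
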